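\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Id}{Id}

\begin{document}
\title{Rigidity of Curvature Compensation on Manifolds with Applications to
Contraction of Mechanical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks when feedback can compensate the curvature of the configuration
space of a fully actuated mechanical system along all trajectories at once. On a
complete Riemannian manifold, we prove that this is possible if and only if the
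universal cover is a product of a Euclidean space and Hamilton cigars. We then
apply the classification to incremental stability in the Sasaki metric, with
constants that are uniform over all positions and velocities. Smooth feedbacks
of less than cubic growth in the velocity can achieve a bounded overshoot exactly
on these manifolds, and contraction exactly on Euclidean space. The exponent
three is optimal: an explicit cubic feedback is contractive on some nonflat
manifolds of every dimension at least two. On non-Euclidean homogeneous
manifolds, and on simply connected manifolds with a negative upper curvature
bound, no smooth feedback of any growth is contractive in this sense.
\end{abstract}

\section{Introduction}

The kinetic energy of a mechanical system makes its configuration space a
Riemannian manifold, and curvature governs how nearby motions separate. Intrinsic
designs take this into account. Bullo and Murray \cite{BM} gave a geometric
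framework for tracking, and Aghannan and Rouchon \cite{AR} built a speed observer
that contains the curvature tensor explicitly.

Wu, Yi and Rantzer \cite{WYR} explained the role of such terms by contraction
analysis \cite{LS,SB}. They observed that a mechanical system is contractive in
the Sasaki metric if its Jacobi-type variational equation is exponentially stable
along all trajectories. They then designed a controller that cancels the
curvature in this equation along one reference, and obtained local exponential
tracking. For first-order systems their method also gives global results on
simply connected manifolds of nonpositive curvature, as in Bonnabel's observer
\cite{Bon}.

This leaves a natural question. Can the curvature be cancelled, or at least
dominated, along all trajectories, so that the mechanical system itself becomes
contractive? The results known to us concern other properties. Dissipative
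mechanical systems can be shown to contract near an equilibrium \cite{AC}. Almost
global tracking is possible on homogeneous manifolds \cite{WK}, and control
contraction metrics give exponential tracking by integrating a differential
feedback along paths \cite{MS}; both compare a solution with a reference, and not
with every other solution. On the negative side, closed one-parameter orbits
obstruct invariant contraction \cite{HC}, and the inertia matrix can be made
constant by a change of coordinates only if the metric is flat \cite{BS}. Neither
obstruction applies to a general feedback on a contractible manifold.

There are two difficulties. First, exact cancellation is an overdetermined partial
differential equation which, as it turns out, has nonflat solutions. Second, a
contractive feedback need not cancel anything: it may oscillate in time, use high
gain, or exploit an overshoot. We treat the first by showing that a solution makes
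the holonomy bundle a homogeneous sub-Riemannian manifold. We treat the second by
launching fast trajectories from loops with trivial holonomy.

The contributions are the following. The manifold is always complete, feedbacks
are smooth and may depend on time, and stability is measured in the Sasaki metric.

\begin{itemize}
\item[-] Curvature can be cancelled along all trajectories if and only if the
universal cover is a product of a Euclidean space and copies of Hamilton's cigar
soliton (Theorem~\ref{thm:class}). For a compact manifold this means flatness.

\item[-] On every other manifold, the overshoot $K$ and the force $F$ near suitable
states of speed $V$ obey $K(F+V^2)\ge cV^3$ (Theorem~\ref{thm:cubic}). For
analytic metrics this holds on balls of any fixed radius, at every configuration
and in generic directions, so it also limits local tracking
(Corollary~\ref{cor:track}).

\item[-] A feedback of growth $o(|\dot q|^3)$ can be globally contractive only on
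Euclidean space (Theorem~\ref{thm:main}). Cubic growth suffices on some curved
manifolds (Theorem~\ref{thm:design}). No growth suffices on non-Euclidean
homogeneous manifolds, such as hyperbolic space, or on simply connected manifolds
with a negative upper curvature bound (Theorem~\ref{thm:nogo}).
\end{itemize}

{\em Notation.} $M$ is a smooth, connected and complete Riemannian manifold of
dimension $n$, with Levi-Civita connection $\nabla$ and curvature
$R(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]}$. This sign is opposite to the one in
\cite{WYR}. For a family of curves $q(s,t)$ we write $q'=\partial_sq$ and
$\dot q=\partial_tq$, and $D_s,D_t$ for covariant derivatives. In the Sasaki
metric a curve $(q(s),v(s))$ in $TM$ has squared speed $|q'|^2+|D_sv|^2$; the
resulting distance is $d_S$. Loops $\gamma:[0,\ell]\to M$ are piecewise smooth
with unit speed, and $P_s$ is parallel transport from $\gamma(0)$ to $\gamma(s)$.
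A loop has trivial holonomy if $P_\ell=\Id$. Sums over $e_i$ refer to an
orthonormal basis. The standard results that we use are collected in the Appendix.

\section{Curvature Compensation on Riemannian Manifolds}

\subsection{Theory: Compensators and Holonomy}

By a choice of $u$, the fully actuated Euler--Lagrange system
$\nabla_{\dot q}\dot q=-\grad\Phi(q)+u$ can be given any closed loop
\begin{equation}\label{eq:sys}
  \nabla_{\dot q}\dot q=f(t,q,\dot q),\qquad f(t,q,v)\in T_qM .
\end{equation}
We call a smooth $f$ a \emph{feedback}. Let $\partial_vf$ be its derivative along
the fibre. Let $\nabla^h_Xf$ be its covariant derivative when $q$ moves with
velocity $X$ and $v$ is parallel transported. By \eqref{eq:swap}, a family of
solutions satisfies
\begin{equation}\label{eq:var}
  D_t^2q'=\nabla^h_{q'}f-R(q',\dot q)\dot q+(\partial_vf)D_tq' .
\end{equation}

\begin{definition}
A \emph{compensator} is a smooth force field $T(q,v)\in T_qM$ such that
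\begin{equation}\label{eq:comp}
  \nabla^h_XT(q,v)=R(X,v)v\qquad\text{for all }q\in M\text{ and }X,v\in T_qM .
\end{equation}
\end{definition}

Adding a compensator to $f$ removes the curvature term from \eqref{eq:var} along
every trajectory. The curvature term of the controller in \cite{WYR} satisfies
\eqref{eq:comp} at the reference configuration.

\begin{definition}
A \emph{cigar} is $\R^2$ with the metric $dr^2+a^{-2}\tanh^2(ar)\,d\theta^2$,
where $a>0$. The point $r=0$ is its \emph{tip}. We say that $M$ is of \emph{cigar
type} if its universal cover is isometric to
$\R^k\times\Sigma_1\times\dots\times\Sigma_m$, where $k,m\ge0$ and each
$\Sigma_i$ is a cigar.
\end{definition}

The cigar is Hamilton's steady Ricci soliton \cite{Ham}, also known as Witten's
$SL(2,\R)/U(1)$ metric \cite{Wit}. Its Gauss curvature is
$\kappa=2a^2/\cosh^2(ar)$.

For a loop $\gamma$ and $w\in T_{\gamma(0)}M$, put
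\begin{equation}\label{eq:b}
  b_\gamma(w)=\int_0^\ell P_s^{-1}\bigl[R(\gamma',P_sw)P_sw\bigr]\,ds .
\end{equation}

\begin{theorem}\label{thm:class}
For a complete connected manifold $M$, the following are equivalent.
\begin{itemize}
\item[(a)] $M$ has a compensator.
\item[(b)] $b_\gamma=0$ for every loop $\gamma$ with trivial holonomy.
\item[(c)] $M$ is of cigar type.
\end{itemize}
In this case there is a compensator that is quadratic in $v$, has bounded
coefficients and is orthogonal to $v$. If $M$ is compact, the conditions hold if
and only if $M$ is flat.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Integrating \eqref{eq:comp} along a loop based at $q$ gives
$b_\gamma(w)=P_\ell^{-1}T(q,P_\ell w)-T(q,w)$.

(b)$\Rightarrow$(c). Condition (b) passes to the universal cover, so let $M$ be
simply connected. We construct a \emph{curvature potential}, by which we mean a
one-form $Y\mapsto A_Y$ with values in the skew endomorphisms
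$\mathfrak{so}(TM)$ such that
\begin{equation}\label{eq:pot}
  (\nabla_XA)_Y=R(X,Y).
\end{equation}
In the manner of Kostant's treatment of Killing fields \cite{Kos}, define a
connection on $TM\oplus(T^*M\otimes\mathfrak{so}(TM))\oplus\R$ by
\[
  \hat\nabla_X(Y,A,c)=\bigl(\nabla_XY,\ \nabla_XA-cR(X,\cdot),\ Xc\bigr).
\]
Its holonomy along $\gamma$ is
$(Y,A,c)\mapsto(P_\ell Y,P_\ell(A+c\mathcal A_\gamma),c)$, where
\[
  \mathcal A_\gamma(Y)=\int_0^\ell P_s^{-1}R(\gamma',P_sY)P_s\,ds,\qquad
  \mathcal A_\gamma(w)w=b_\gamma(w).
\]
If $b_\gamma=0$, the form $\ip{\mathcal A_\gamma(X)Y}{Z}$ is totally skew. Its
cyclic sum vanishes by the first Bianchi identity, so $\mathcal A_\gamma=0$.

Let $\hat H$ and $H$ be the holonomy groups of $\hat\nabla$ and $\nabla$. By (b),
the surjective homomorphism $\hat H\to H$ of connected Lie groups is injective.
Since $H$ is compact, so is $\hat H$. The average of $(0,0,1)$ over $\hat H$ is a
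fixed vector, and it extends to a parallel section $(0,A,1)$. This $A$ solves
\eqref{eq:pot}.

Viewed as a trilinear form, $A$ restricts to a curvature potential on each de Rham
factor. By Proposition~\ref{prop:cigar} below, every nonflat irreducible factor is
a cigar.

(c)$\Rightarrow$(a). On a cigar, the field
$W=-\grad\log\kappa=2a\tanh(ar)\partial_r$ is bounded and satisfies
$\nabla W=\kappa\Id$. Let $v_i$ be the component of $v$ tangent to $\Sigma_i$, and
set
\begin{equation}\label{eq:T}
  T(q,v)=\sum_{i=1}^m\bigl(|v_i|^2W_i-\ip{W_i}{v_i}v_i\bigr).
\end{equation}
Then $\nabla^h_XT=\sum_i\kappa_i(|v_i|^2X_i-\ip{X_i}{v_i}v_i)=R(X,v)v$. Isometries
of the product preserve the Euclidean factor and permute the cigars, so $T$
descends to $M$. It has the stated properties.

The function $\sum_i\log\kappa_i$ descends as well, and it is unbounded if
$m\ge1$. Hence $m=0$ when $M$ is compact.
\end{proof}

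\subsection{Curvature Potentials and Cigars}

Given a curvature potential $A$, define
\[
  C(X,Y)=A_XY-A_YX,\qquad E(X,Y)=R(X,Y)-[A_X,A_Y]+A_{C(X,Y)},\qquad
  W=\sum_iA_{e_i}e_i .
\]

\begin{lemma}\label{lem:id}
With $\Delta=\sum_i\nabla^2_{e_i,e_i}$, we have
\begin{gather}
  (\nabla_ZR)(X,Y)=A_{R(X,Y)Z}+[A_Z,R(X,Y)],\label{eq:dR}\\
  \nabla W=\Ric,\qquad \Delta A=-\nabla_WA .\label{eq:sol}
\end{gather}
Moreover, the following tensor is parallel:
\[
  S(X,Y,Z,U)=\ip{E(X,Y)Z}{U}+\ip{E(Z,U)X}{Y}+\ip{C(X,Y)}{C(Z,U)} .
\]
\end{lemma}

\begin{proof}
The Ricci identity for $A$ reads
\[
  (\nabla_XR)(Y,Z)-(\nabla_YR)(X,Z)=[R(X,Y),A_Z]-A_{R(X,Y)Z}.
\]
By the second Bianchi identity the left side is $-(\nabla_ZR)(X,Y)$, which proves
\eqref{eq:dR}. A trace of \eqref{eq:pot} gives $\nabla W=\Ric$. The contracted
Bianchi identity then gives
\[
  \sum_i\ip{(\nabla_{e_i}R)(e_i,Y)Z}{U}
  =(\nabla_U\Ric)(Z,Y)-(\nabla_Z\Ric)(U,Y)
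  =\ip{R(U,Z)W}{Y}=-\ip{R(W,Y)Z}{U}.
\]
This is the second equation in \eqref{eq:sol}.

The first Bianchi identity gives $(\nabla_ZC)(X,Y)=-R(X,Y)Z$. Summing
\eqref{eq:dR} cyclically and using both Bianchi identities, we find that the
cyclic sum of $[A_Z,R(X,Y)]$ is zero. The derivative of the tensor $[A_X,A_Y]$ in
the direction $Z$ is therefore
\[
  [R(Z,X),A_Y]+[A_X,R(Z,Y)]=[A_Z,R(X,Y)].
\]
The derivative of $A_{C(X,Y)}$ is $R(Z,C(X,Y))-A_{R(X,Y)Z}$. Together with
\eqref{eq:dR}, this yields $(\nabla_ZE)(X,Y)=R(Z,C(X,Y))$. Writing $C_1=C(X,Y)$ and
$C_2=C(Z,U)$, we obtain
\[
  (\nabla_\xi S)(X,Y,Z,U)=\ip{R(\xi,C_1)Z}{U}+\ip{R(\xi,C_2)X}{Y}
  -\ip{R(X,Y)\xi}{C_2}-\ip{C_1}{R(Z,U)\xi},
\]
which vanishes by the pair symmetry of $R$.
\end{proof}

\begin{proposition}\label{prop:cigar}
A complete, simply connected, nonflat manifold with irreducible holonomy that has
a curvature potential is a cigar.
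\end{proposition}

\begin{proof}
Let $H$ be the holonomy group and $\mathfrak h\ne0$ its Lie algebra. The curvature
takes values in the parallel subbundle of $\mathfrak{so}(TM)$ defined by
$\mathfrak h$. After an orthogonal projection, we may assume that $A$ does too.

\emph{Step 1: the curvature spans $\mathfrak h$ at every point, and $M$ is not
compact.} Let $\xi$ be a parallel bivector along a curve $\gamma$. By
\eqref{eq:dR}, $\alpha=R(\xi)$ solves the linear equation
$D_s\alpha=A_{\alpha\gamma'}+[A_{\gamma'},\alpha]$. Thus parallel transport
preserves the kernel of the curvature operator. This operator is symmetric, so its
image is preserved as well. By the Ambrose--Singer theorem the image is
$\mathfrak h$ at every point. Now \eqref{eq:sol} gives
\[
  \tfrac12(\Delta+\nabla_W)|A|^2=|\nabla A|^2=|R|^2>0 .
\]
Hence $|A|$ has no maximum, and $M$ is not compact.

\emph{Step 2: the holonomy bundle is homogeneous.} Let $\mathcal B\to M$ be the
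principal $H$-bundle of the frames obtained from one orthonormal frame by parallel
transport. We use the notation of \eqref{eq:bracket}. For $y,u\in\R^n$ and
$\alpha\in\mathfrak h$, consider the vector fields
\[
  B_y=(y,0),\qquad \bar\alpha=(0,\alpha),\qquad Z_u=(u,A_u).
\]
Equations \eqref{eq:pot} and \eqref{eq:bracket} give
\begin{equation}\label{eq:brackets}
\begin{gathered}
  [B_x,B_y]=(0,-R(x,y)),\qquad [\bar\alpha,B_y]=B_{\alpha y},\qquad
  [\bar\alpha,Z_u]=Z_{\alpha u},\\
  [Z_u,B_y]=\bigl(A_uy,\,-R(y,u)-R(u,y)\bigr)=(A_uy,0).
\end{gathered}
\end{equation}
The fields $B_y$ span the horizontal distribution, which carries the metric lifted
from $M$. By Step 1, these fields and their first brackets span $T\mathcal B$
everywhere. So $\mathcal B$ is an equiregular sub-Riemannian manifold. By the
theorem of Capogna and Le Donne, the identity component $G$ of its isometry group
is a Lie group acting smoothly with compact stabilizers. We regard its Lie algebra
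$\mathfrak g$ as an algebra of vector fields on $\mathcal B$.

The group $H$ acts by isometries. Since $A_u$ is skew, the last identity in
\eqref{eq:brackets} shows that the flow of $Z_u$ preserves the horizontal
distribution and its metric. This flow is complete, because its orbits project to
curves of constant speed $|u|$ and the fibres are compact. Thus $\mathfrak g$
contains $\bar{\mathfrak h}=\{\bar\alpha\}$ and $\mathfrak p=\{Z_u\}$. At each
point, evaluation maps $\bar{\mathfrak h}\oplus\mathfrak p$ isomorphically onto the
tangent space. Hence $G$ is transitive.

\emph{Step 3: some curvature potential has a zero.} Choose a maximal compact
subgroup $G_c\subset G$ that contains $H$. Stabilizers are compact, hence conjugate
into $G_c$. By transitivity, some $p\in\mathcal B$ has its stabilizer inside
$G_c$. If $\mathfrak s$ is the Lie algebra of this stabilizer, then
\[
  \mathfrak g=\mathfrak s\oplus\bar{\mathfrak h}\oplus\mathfrak p,\qquad
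  \mathfrak g_c=\mathfrak s\oplus\bar{\mathfrak h}\oplus(\mathfrak g_c\cap\mathfrak p).
\]
By \eqref{eq:brackets}, $\mathfrak g_c\cap\mathfrak p$ is an
$\mathfrak h$-invariant subspace of $\mathfrak p\cong\R^n$. It is not all of
$\mathfrak p$, since $G$ and hence $M$ would then be compact. By irreducibility it
is zero.

Both summands of $\mathfrak g=\mathfrak g_c\oplus\mathfrak p$ are invariant under
$[\bar\alpha,\cdot]$, so the projection onto $\mathfrak p$ commutes with this map.
The projection sends a field $(x,\beta)$ to $Z_{x(p)}$. By \eqref{eq:bracket}, the
first component of $[Z_u,Z_v]$ is $C(u,v)$. Projecting the Jacobi identity
$[\bar\alpha,[Z_u,Z_v]]=[Z_{\alpha u},Z_v]+[Z_u,Z_{\alpha v}]$ gives
\[
  \alpha C(u,v)=C(\alpha u,v)+C(u,\alpha v)\qquad\text{at }p .
\]
Thus $C$ is $H$-invariant at the base point $o\in M$ of $p$. So is $A$, because
\[
  2\ip{A_XY}{Z}=\ip{C(X,Y)}{Z}-\ip{C(Y,Z)}{X}+\ip{C(Z,X)}{Y}.
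\]
Therefore $A(o)$ extends to a parallel tensor field. After subtracting that field,
we have a curvature potential with $A(o)=0$.

\emph{Step 4: $n=2$.} At $o$ we now have $S(X,Y,Z,U)=2\ip{R(X,Y)Z}{U}$. Since $S$
is parallel, $R$ is $H$-invariant at $o$:
\[
  [\alpha,R(U,Z)]=R(\alpha U,Z)+R(U,\alpha Z),\qquad\alpha\in\mathfrak h .
\]
Let $\alpha=R(X_1,Y_1)$ and $\beta=R(X_2,Y_2)$. Differentiating \eqref{eq:dR} at
$o$ gives
\[
  (\nabla^2_{U,Z}R)(X_1,Y_1)=R(U,\alpha Z)+[R(U,Z),\alpha]=-R(\alpha U,Z),
\]
and hence
\[
  \ip{(\nabla^2_{U,Z}R)(X_1,Y_1)X_2}{Y_2}=-\ip{\beta\alpha U}{Z}.
\]
The left side is symmetric in the pairs $(X_1,Y_1)$ and $(X_2,Y_2)$, so
$\alpha\beta=\beta\alpha$. By Step 1, $\mathfrak h$ is abelian. A nonzero abelian
algebra of skew matrices acts irreducibly only in dimension two.

\emph{Step 5: the surface.} We have $W(o)=0$ and $\nabla W=\kappa\Id$, where
$\kappa$ is the Gauss curvature. The Ricci identity for $W$ gives
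$\grad\kappa=-\kappa W$. Along a unit-speed geodesic from $o$, it follows that
$W=h(r)\partial_r$ with
\[
  h(0)=0,\qquad h'=\kappa,\qquad h''=-\kappa h=-hh' .
\]
Thus $h'=\kappa(o)-h^2/2$. By Step 1, $\kappa(o)\ne0$. If $\kappa(o)<0$, then $h$
blows up at a finite $r$, contrary to completeness. So $\kappa(o)=2a^2$ with $a>0$,
and $h=2a\tanh(ar)$. Since $h/(2a^2)$ solves the Jacobi equation with initial data
$(0,1)$, the map $\exp_o$ is a local isometry from a cigar to $M$. The cigar is
complete and $M$ is simply connected, so $\exp_o$ is an isometry.
\end{proof}

\subsection{A Local Form for Analytic Metrics}

The inertia metrics of rigid bodies and robot arms are real analytic. For such
metrics, the failure of condition (b) can be detected by arbitrarily short loops.

\begin{proposition}\label{prop:short}
Let $M$ be real analytic and not of cigar type, and let $q\in M$. There is an open
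dense set $\mathcal O_q$ of unit vectors at $q$ with the following property. For
every $w\in\mathcal O_q$ and $\rho>0$, some loop $\gamma$ at $q$ of length at most
$\rho$ has trivial holonomy and $b_\gamma(w)\ne0$. If the restricted holonomy group
is transitive on the unit sphere, $\mathcal O_q$ can be taken to be the whole
sphere.
\end{proposition}

\begin{proof}
We may assume that $M$ is simply connected. By the proof of
Theorem~\ref{thm:class}, the kernel $\mathcal N=\{\mathcal A_\gamma:P_\ell=\Id\}$
of $\hat H\to H$ is nonzero. Conjugation acts on $\mathcal N$ through the tensor
action of $H$.

Suppose that $\mathcal N$ is discrete. It is then central in the connected group
$\hat H$, so each $\mathcal A_\gamma\in\mathcal N$ extends to a parallel trilinear
form $\sigma$. The endomorphisms $R(e_j,e_k)$ annihilate $\sigma$, and therefore
\begin{align*}
  \sum_{i,j,k}\ip{R(X,e_i)e_j}{e_k}\,\sigma(e_i,e_j,e_k)
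  &=\sum_{j,k}\sigma(R(e_j,e_k)X,e_j,e_k)\\
  &=\sum_k\sigma(X,\Ric e_k,e_k)-\sum_j\sigma(X,e_j,\Ric e_j)=0 .
\end{align*}
Taking $X=\gamma'$ and integrating along $\gamma$ gives
$|\mathcal A_\gamma|^2=0$. This contradicts $\mathcal N\neq0$.

Hence $\mathcal N$ contains a line $\R\mathcal A$. As in the proof of
Theorem~\ref{thm:class}, the quadratic map $w\mapsto\mathcal A(w)w$ is not
identically zero. Let $\mathcal O_q$ be the set of unit vectors with
$\mathcal A(w)w\ne0$ for at least one such line. It is open, dense and
$H$-invariant.

Since $\hat\nabla$ is analytic, the horizontal distribution of its holonomy bundle
is bracket generating. By the Chow--Rashevskii theorem, the loops of length at most
$\rho$ realize a neighborhood of the identity in $\hat H$. They thus realize a
small nonzero multiple of $\mathcal A$, as required.
\end{proof}

\section{Application to Euler--Lagrange Systems}

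Let $\phi_{t,t_0}$ be the flow of \eqref{eq:sys} on $TM$.

\begin{definition}\label{def:stab}
A feedback has \emph{bounded overshoot} if \eqref{eq:sys} is forward complete and
there are $K\ge1$ and $\lambda\ge0$ such that
\begin{equation}\label{eq:contr}
  d_S\bigl(\phi_{t,t_0}(x_1),\phi_{t,t_0}(x_2)\bigr)\le
  Ke^{-\lambda(t-t_0)}d_S(x_1,x_2)
  \qquad\text{for all }x_1,x_2\in TM,\ t\ge t_0\ge0 .
\end{equation}
It is \emph{contractive} if one can take $\lambda>0$. It is \emph{subcubic} if, for
each compact $\Omega\subset M$,
\[
  \sup\{|f(t,q,v)|:0\le t\le1,\ q\in\Omega,\ |v|\le V\}=o(V^3)
  \qquad\text{as }V\to\infty .
\]
\end{definition}

This is the notion of contraction used in \cite{WYR}, taken on all of $TM$.
Potential forces, PD terms, Coriolis terms and quadratic curvature terms are all
subcubic. By integration along curves, \eqref{eq:contr} is equivalent to the same
estimate for $(|q'|^2+|D_tq'|^2)^{1/2}$ along all families of solutions.

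\subsection{A Limit on Tracking Controllers}

The next result uses no bound on the derivatives of the feedback.

\begin{theorem}\label{thm:cubic}
Let $\gamma$ be a loop of length $\ell$ with trivial holonomy, and let $w$ be a
unit vector with $b_\gamma(w)\ne0$. There is $c=c(M,\gamma,w)>0$ with the following
property. Let $V>0$, and let $\mathcal U$ be the closed $d_S$-ball of radius $\ell$
about $(\gamma(0),Vw)$. Suppose that, for some feedback and for $0\le t\le1/V$,
\begin{itemize}
\item[(i)] $\phi_{t,0}$ is defined and $K$-Lipschitz on $\mathcal U$;
\item[(ii)] $|f|\le F$ along each solution starting in $\mathcal U$, until its
speed first exceeds $2V$.
\end{itemize}
Then
\begin{equation}\label{eq:cubic}
  K\,(F+V^2)\ge c\,V^3 .
\end{equation}
\end{theorem}

\begin{proof}
Suppose that $K(F+V^2)\le\varepsilon^2V^3$ with $0<\varepsilon<1$. We show that
$\varepsilon$ is bounded below. The time $\tau=\varepsilon V/(F+V^2)$ satisfies
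\begin{equation}\label{eq:tau}
  V\tau\le\varepsilon,\qquad F\tau\le\varepsilon V,\qquad
  K\le\varepsilon\tau V^2,\qquad K\tau\le\varepsilon .
\end{equation}
The curve $s\mapsto(\gamma(s),VP_sw)$ is closed, has unit Sasaki speed and lies in
$\mathcal U$. Let $q(s,t)$ be the solutions that start on it. By (i),
$|D_tq'|=|D_s\dot q|\le K$. Identify the tangent spaces along each curve
$t\mapsto q(s,t)$ by parallel transport. For $0\le t\le\tau$, (ii) and
\eqref{eq:tau} give
\begin{equation}\label{eq:near}
  |\dot q-VP_sw|\le\varepsilon V,\qquad |q'-\gamma'|\le\varepsilon .
\end{equation}
In particular the speed stays below $2V$, and each of these curves has length at
most $2\varepsilon$.

Let $Y(s,t)$ be parallel in $t$ with $Y(s,\tau)=\dot q(s,\tau)$, and put
$y(s)=Y(s,0)$. By \eqref{eq:swap}, $D_tD_sY=-R(q',\dot q)Y$. Using \eqref{eq:tau}
and \eqref{eq:near}, we obtain
\[
  D_sy=D_s\dot q(s,\tau)+\int_0^\tau R(q',\dot q)Y\,dt
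      =\tau V^2\bigl(R(\gamma',P_sw)P_sw+O(\varepsilon)\bigr).
\]
The constant in $O(\varepsilon)$ depends only on bounds for $R$ and $\nabla R$
within distance $2$ of $\gamma$. Since $y(\ell)=y(0)$ and $P_\ell=\Id$, we have
$\int_0^\ell P_s^{-1}D_sy\,ds=0$. Therefore $|b_\gamma(w)|\le c_1\ell\varepsilon$,
where $c_1$ depends only on $M$ and $\gamma$.
\end{proof}

Combining this with Proposition~\ref{prop:short} gives a statement about a
neighborhood of a single reference.

\begin{corollary}\label{cor:track}
Let $M$ be real analytic and not of cigar type; for instance, let $M$ be analytic,
compact and nonflat. Fix $q\in M$, $w\in\mathcal O_q$ and $\rho>0$. There is $c>0$
such that \eqref{eq:cubic} holds for every $V>0$ and every feedback that satisfies
(i) and (ii) on the $d_S$-ball of radius $\rho$ about $(q,Vw)$.
\end{corollary}

The feedback may be designed anew for each reference starting at $(q,Vw)$. If its
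force is $O(V^2)$, its overshoot on a ball of fixed radius grows at least linearly
in $V$. This is so even when, as in \cite{WYR}, the curvature has been removed from
the variational equation along the reference. For a rigid body on $SO(3)$ the
corollary applies in every direction. Indeed $S^3$ is not a product, so the
restricted holonomy group is $SO(3)$.

\begin{remark}
Inequality \eqref{eq:cubic} is sharp up to constants. Suppose that
$|R(X,Y)Z|\le\Lambda|X||Y||Z|$ and $V\ge\ell$. Take $f=-kv$ with
$k\ge\max\{1,2\sqrt\Lambda V\}$, so that $F=2kV$ and $|\dot q|\le2Ve^{-kt}$. For a
variation of unit initial norm, let $m$ be the maximum of $|q'|$ on a time
interval $[0,t]$. By \eqref{eq:var}, both $|D_tq'|$ and $k\int_0^t|D_tq'|$ are at
most $1+2\Lambda V^2m/k$. Hence $m\le4$, and (i) holds with
$K=5+16\Lambda V^3/F$.
\end{remark}

\subsection{Obstructions for Feedbacks of Arbitrary Growth}

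A large enough force satisfies \eqref{eq:cubic}. On some manifolds there is a
second obstruction, which no force removes. Below, the factor $M'$ may be a point.

\begin{theorem}\label{thm:nogo}
No feedback is contractive in any of the following cases.
\begin{itemize}
\item[(a)] $M=N\times M'$, where $N$ is simply connected, $\dim N\ge2$, and the
sectional curvature of $N$ is bounded above by a negative constant.
\item[(b)] $M$ is homogeneous and not isometric to $\R^n$.
\item[(c)] $M=N\times M'$, where $N$ is a cigar.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that \eqref{eq:contr} holds with $\lambda>0$. Put $\delta=1/(4K)$, and
choose $t_1$ with $Ke^{-\lambda t_1}\le1/2$.

We begin with an estimate on a product $N\times M'$. Let $\sigma$ be a vector field
on an open set $\Omega\subset N$ with $|\nabla\sigma|\le1$. Fix $t_0$ and
$x'\in TM'$. Let $Q_t(p)$ be the position in $N$ at time $t$ of the solution that
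starts from $(p,\sigma(p),x')$ at time $t_0$. For $\xi\in T_pN$,
\eqref{eq:contr} gives the first inequality below, and integration gives the
second:
\begin{equation}\label{eq:short}
  |D_t\,dQ_t\xi|\le2K|\xi|,\qquad
  \tfrac12|\xi|\le|dQ_t\xi|\le\tfrac32|\xi|\qquad(t_0\le t\le t_0+\delta).
\end{equation}
We call the norm of the $N$-component of the velocity the $N$-speed. It is a
$1$-Lipschitz function for $d_S$.

(a) By Lemma~\ref{lem:bdd} in the Appendix, every vector field $Y$ on $N$
satisfies $\sup|Y|\le c_N\sup|\nabla Y|$. Take $\Omega=N$ and $\sigma=0$. By
\eqref{eq:short} and completeness, $Q_t$ is a covering map for $t\le t_0+\delta$,
hence a diffeomorphism. The field $Y=(\partial_tQ_t)\circ Q_t^{-1}$ has
$|\nabla Y|\le4K$, so $|Y|\le4Kc_N$.

Now compare the solutions starting from $(p,v,x')$ and $(p,0,x')$. On
$[t_0,t_0+\delta]$, the $N$-speed of the first is at most $K|v|+4Kc_N$. This holds
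for all $t_0$, $p$, $v$ and $x'$, so it can be iterated. Hence the solutions
starting from $(p,0,x')$ at time $0$ have bounded $N$-speed on $[0,t_1]$,
uniformly in $p$. The corresponding map $Q_{t_1}$ is then at bounded distance from
the identity. It is also $\frac12$-Lipschitz, which is impossible because $N$ is
unbounded.

(b) Start the points of any smooth map $S^j\to M$ at rest. The flow deforms the map
into maps with images of arbitrarily small diameter. A homogeneous manifold has
positive injectivity radius, so all homotopy groups vanish and $M$ is
contractible. By de Rham's theorem, $M=N\times\R^k$, where $N$ is homogeneous and
its holonomy fixes no nonzero vector. Since $N$ is contractible and not a point,
it is unbounded. Lemma~\ref{lem:bdd} applies to $N$, and the argument of (a) gives
a contradiction.

(c) Rescale the metric of $M$ so that $a=1$. We claim that there is $\rho_0\ge1$
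with the following property. If a solution has $r=\rho\ge\rho_0$ and $N$-speed at
most $\rho^2$ at time $t_0$, then it has $r\ge\rho/10$ on $[t_0,t_0+\delta]$.

Let $p$ be its position in $N$ at time $t_0$, and let
$\Omega=\{|r-\rho|<\rho/2\}$. Extend its velocity in $N$ to a field $\sigma$ on
$\Omega$ with constant components in the orthonormal polar frame. For large $\rho$
we have $|\nabla\sigma|\le2\rho^2/\sinh\rho\le1$, so \eqref{eq:short} applies. Every
path from $Q_t(p)$ of length less than $\rho/4$ therefore lifts through $Q_t$ to a
path from $p$ in $\Omega$.

Suppose that $r(Q_t(p))<\rho/10$. Lift the radial segment to the tip, and then all
radial segments of length $\rho/10$ from the tip. This gives a smooth map $\psi$
from the disc $\mathcal D=\{r\le\rho/10\}$ into $\Omega$ with $Q_t\circ\psi=\Id$.
The singular values of $d\psi$ lie in $[\frac23,2]$, so $\psi(\partial\mathcal D)$
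has length at most $4\pi$. Let $r_1$ be a value of $r$ on this curve. The area form
is $\tanh r\,dr\wedge d\theta$, and $|d\theta|\le2$ on $\Omega$ for large $\rho$.
By Stokes' theorem,
\[
  \frac49\,2\pi\log\cosh\frac{\rho}{10}
  \le\Bigl|\int_{\mathcal D}\psi^*(dr\wedge d\theta)\Bigr|
  =\Bigl|\int_{\partial\mathcal D}\psi^*\bigl((r-r_1)\,d\theta\bigr)\Bigr|
  \le16\pi^2 .
\]
This fails for large $\rho$, which proves the claim.

Now fix $x'$ and start the circle $r=r_0$ at rest at time $0$. Comparison with the
solution starting at rest at the tip bounds the $N$-speeds on $[0,t_1]$ by
$Kr_0+c_2$, with $c_2$ independent of $r_0$. Let $j=\lceil t_1/\delta\rceil$, and
take $r_0$ so large that
\[
  10^{-j}r_0\ge\rho_0,\qquad Kr_0+c_2\le(10^{-j}r_0)^2 .
\]
Applying the claim $j$ times shows that the circle stays in $\{r\ge1\}$ up to time
$t_1$. It then still winds once around the tip, so its length is at least
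$2\pi\tanh1>\pi$. By the choice of $t_1$ its length is at most $\pi$, a
contradiction.
\end{proof}

\begin{remark}
Case (b) includes hyperbolic space and the positive definite matrices of size at
least two with the affine-invariant metric. On these spaces the first-order
gradient flow of the squared distance is globally contractive \cite{Bon,WYR}. That
fact therefore has no second-order counterpart in the Sasaki metric.
\end{remark}

\subsection{Contraction by Subcubic Feedback}

\begin{theorem}\label{thm:main}
Let $M$ be complete and connected.
\begin{itemize}
\item[(a)] A subcubic feedback with bounded overshoot exists if and only if $M$ is
of cigar type.
\item[(b)] A contractive subcubic feedback exists if and only if $M$ is isometric
to $\R^n$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Suppose that such a feedback exists and $M$ is not of cigar type.
Theorem~\ref{thm:class} provides $\gamma$ and $w$ as in Theorem~\ref{thm:cubic}.
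The solutions in condition (ii) of that theorem stay within distance $\ell+2$ of
$\gamma(0)$ until their speed exceeds $2V$. So we may take $F=o(V^3)$, while $K$ is
fixed. This contradicts \eqref{eq:cubic} as $V\to\infty$.

Conversely, let $T$ be given by \eqref{eq:T}, and choose $c_0$ with
$\|\partial_vT\|\le c_0|v|$. Put
\[
  f=T(q,v)-(c_0+1)\sqrt{1+|v|^2}\;v .
\]
The speed does not increase, so the system is forward complete. The damping term
has zero horizontal derivative, so \eqref{eq:var} becomes
$D_t^2q'=(\partial_vf)D_tq'$. We have $\ip{(\partial_vf)z}{z}\le-|z|^2$ for all
$z$. Hence $|q'|+|D_tq'|$ does not increase, and \eqref{eq:contr} holds with
$K=\sqrt2$ and $\lambda=0$.

(b) On $\R^n$ take $f=-q-v$. Conversely, suppose that a contractive subcubic
feedback exists. By (a), the universal cover is
$\R^k\times\Sigma_1\times\dots\times\Sigma_m$. A deck transformation is a pair
$(g_0,g_1)$ of isometries of $\R^k$ and of the product of cigars, and $g_1$ fixes
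the point whose components are the tips. If the transformation is nontrivial, then
$g_0$ has no fixed point. Such a Euclidean isometry moves every point by at least
some $d_0>0$. All loops in the corresponding free homotopy class then have length
at least $d_0$. But a loop started at rest is shrunk by the flow to arbitrarily
small length. Thus $M$ is simply connected, and Theorem~\ref{thm:nogo}(c) gives
$m=0$.
\end{proof}

\begin{remark}
Theorems~\ref{thm:nogo} and \ref{thm:main} are unchanged if the Sasaki metric is
replaced by a uniformly equivalent one. This covers every positive definite form
in $(q',D_tq')$ with constant scalar coefficients. They do not exclude contraction
in other metrics: computed torque in a global chart is contractive for the
Euclidean metric of that chart. Nor do they exclude contraction on bounded sets,
or convergence to one given reference.
\end{remark}

\subsection{A Contractive Controller of Cubic Growth}

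We finally show that $o(V^3)$ cannot be replaced by $O(V^3)$ in
Theorem~\ref{thm:main}. We use Koditschek's way of embedding first-order dynamics
in a mechanical system, whose coordinate-free form is given by Kvalheim
\cite{Kva}, and replace its constant damping gain by a quadratic one.

\begin{theorem}\label{thm:design}
Let $M$ have bounded curvature. Let $X(t,q)$ be a smooth vector field with
$|\nabla_\xi X|\le L|\xi|$ and $\ip{\nabla_\xi X}{\xi}\le-\lambda_0|\xi|^2$ for all
$t$ and $\xi$, where $L,\lambda_0>0$. Then
\begin{equation}\label{eq:design}
  f=\partial_tX+\nabla_vX-\bigl(1+|X|^2+|v-X|^2\bigr)(v-X)
\end{equation}
is contractive, and every integral curve of $X$ solves \eqref{eq:sys}.
\end{theorem}

\begin{proof}
Take $t_0=0$; the constants will not depend on this choice. Put $y=\dot q-X$ and
$\mu=1+|X|^2+|y|^2$. The closed loop is $D_ty=-\mu y$, which proves the last
assertion. Since $|y|$ does not increase and $X$ grows at most linearly, the system
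is forward complete. The function $\eta=|y|/\sqrt{1+|y|^2}$ satisfies
$\dot\eta\le-\eta$, so $\eta\le e^{-t}$ for every initial state.

For a family of solutions, let $z=D_sy=D_tq'-\nabla_{q'}X$. The norm $|q'|+|z|$ is
uniformly equivalent to the Sasaki norm. By \eqref{eq:swap},
\[
  D_tz=-\mu z-2\ip{y}{z}y-2\ip{X}{\nabla_{q'}X}y+R(\dot q,q')y .
\]
Let $|R(X_1,X_2)X_3|\le\Lambda|X_1||X_2||X_3|$ and put $c_3=2(L+\Lambda)$. The
second term on the right does not increase $|z|$. Since $|X|,|y|\le\sqrt\mu$, the
last two terms have norm at most $c_3\sqrt\mu\,|y||q'|\le c_3\mu\eta|q'|$ in
total. In the sense of upper right derivatives,
\begin{equation}\label{eq:coop}
  \frac{d}{dt}|q'|\le-\lambda_0|q'|+|z|,\qquad
  \frac{d}{dt}|z|\le-\mu\bigl(|z|-c_3e^{-t}|q'|\bigr).
\end{equation}
Let $\lambda=\min\{\lambda_0,\frac14\}$ and $\beta(t)=2c_3e^{-t/4}$, and define
\[
  m_1(t)=\max\Bigl\{|q'(0)|,\frac{|z(0)|}{2c_3}\Bigr\}
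  \exp\Bigl(-\lambda t+\int_0^t\beta\Bigr),\qquad m_2=\beta m_1 .
\]
Then $\dot m_1\ge-\lambda_0m_1+m_2$. Since $\mu\ge1$ and $c_3e^{-t}m_1\le m_2/2$,
we also have $\dot m_2\ge-m_2/2\ge-\mu(m_2-c_3e^{-t}m_1)$. The system
\eqref{eq:coop} is cooperative, so $|q'|\le m_1$ and $|z|\le m_2$. As
$\int_0^\infty\beta=8c_3$, this proves \eqref{eq:contr}.
\end{proof}

For an example in any dimension $n\ge2$, give $\R^n$ the metric
$dr^2+\varphi(r)^2g_{S^{n-1}}$ with $\varphi=2r-\tanh r$. Its curvature is bounded,
nonpositive and not identically zero, so it is not of cigar type. The Hessian of
$r^2/2$ has the eigenvalues $1$ and $r\varphi'/\varphi\in[1,2]$. Hence
Theorem~\ref{thm:design} applies with $X=-r\partial_r$. On this manifold a
time-invariant cubic feedback is contractive, although no subcubic feedback even
has bounded overshoot.

\section{Conclusion}

We have determined the complete manifolds on which curvature can be compensated
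along all trajectories. We have also determined those on which a subcubic feedback
can achieve a bounded overshoot or global contraction in the Sasaki metric, and we
have shown that the exponent three is optimal. For feedbacks of unrestricted
growth, Theorems~\ref{thm:nogo} and \ref{thm:design} give obstructions and a
sufficient condition, but not a full characterization. We also leave open whether
a form of Corollary~\ref{cor:track} holds near curved points of metrics that are
only smooth.

\section{Appendix}

For a family of curves $q(s,t)$ and a vector field $Y$ along it,
\begin{equation}\label{eq:swap}
  D_s\dot q=D_tq',\qquad D_sD_tY-D_tD_sY=R(q',\dot q)Y .
\end{equation}

We write a vector field on the holonomy bundle $\mathcal B$ as a pair
$\xi=(x,\alpha)$, where $x:\mathcal B\to\R^n$ and $\alpha:\mathcal B\to\mathfrak h$
are its images under the solder form and the connection form. A tensor field on
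$M$ is an equivariant function $\tau$ on $\mathcal B$, and
$\xi\tau=\nabla_x\tau-\alpha\cdot\tau$. For $\zeta=(y,\beta)$, the structure
equations \cite[Ch.~III]{KN} give
\begin{equation}\label{eq:bracket}
  [\xi,\zeta]=\bigl(\xi y-\zeta x+\alpha y-\beta x,\ \
  \xi\beta-\zeta\alpha+[\alpha,\beta]-R(x,y)\bigr).
\end{equation}

We use the following published results.
\begin{itemize}
\item[-] \emph{Holonomy} \cite[Chs.~II and IV]{KN}. Over a simply connected
manifold, the holonomy group of a connection is a connected Lie group. Its Lie
algebra is spanned by the parallel translates of the curvature endomorphisms
(Ambrose--Singer). For a Levi-Civita connection the group is compact. If the
manifold is also complete, it is a product of a Euclidean space and irreducible
factors, unique up to order (de Rham). For an analytic connection, the
infinitesimal holonomy algebra at each point equals the holonomy algebra. Hence
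the horizontal fields and their iterated brackets span the tangent spaces of the
holonomy bundle.

\item[-] \emph{Chow--Rashevskii} \cite{Mon}. The sub-Riemannian distance of a
bracket generating distribution on a connected manifold is finite and induces the
manifold topology.

\item[-] \emph{Capogna--Le Donne} \cite[Cor.~1.5 and Thm.~1.6]{CL}. The isometries
of an equiregular sub-Riemannian manifold form a finite-dimensional Lie group of
smooth transformations. Its point stabilizers are compact. Here equiregular means
that, for each $j$, the brackets of length at most $j$ span a subbundle of
constant rank.

\item[-] \emph{Maximal compact subgroups} \cite[Ch.~XV]{Hoc}. In a connected Lie
group, every compact subgroup lies in a maximal compact subgroup, and any two
maximal compact subgroups are conjugate.
\end{itemize}

\begin{lemma}\label{lem:bdd}
Let $N$ be as in Theorem~\ref{thm:nogo}(a), or let $N$ be homogeneous with a
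holonomy group that fixes no nonzero vector. There is $c_N$ such that
$\sup|Y|\le c_N\sup|\nabla Y|$ for every smooth vector field $Y$ on $N$.
\end{lemma}

\begin{proof}
By scaling, it suffices to bound $|Y|$ when $|\nabla Y|\le1$.

In the homogeneous case, there are finitely many loops at a base point whose
holonomies $h_i$ have no common nonzero fixed vector. Thus
$|v|\le c\max_i|h_iv-v|$ for all $v$. If $v$ is the value of $Y$ at the base
point, then $|h_iv-v|$ is at most the length of the $i$th loop. Isometries carry
this bound to every point.

In the negatively curved case, suppose that $|Y(x)|>2$, and put
$\varepsilon=1/(|Y(x)|-2)$. Take a geodesic triangle $xyz$ with sides of length
one, whose side $xy$ leaves $x$ in the direction of $Y(x)$. Let
$\theta_x,\theta_y,\theta_z$ be its angles. Along each side, the angle between $Y$
and the tangent changes by at most $\varepsilon$. At $z$, the vector $Y$ therefore
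makes an angle at most $\theta_x+\varepsilon$ with the tangent of $xz$, and at
least $\pi-\theta_y-2\varepsilon$ with the tangent of $yz$. These two tangents make
the angle $\theta_z$, so
\[
  \pi-\theta_x-\theta_y-\theta_z\le3\varepsilon .
\]
By comparison with the equilateral triangle in a plane of constant negative
curvature, the left side is bounded below by a positive constant. This bounds
$|Y(x)|$.
\end{proof}

\end{document}
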